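\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}

\title{The Width Needed for Robust Internalization of Parity in One Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how wide a transformer must be to internalize a chain-of-thought and stay accurate under distribution shift. We study the parity of $T$ bits in one-layer transformers with position-based attention and a one-hidden-layer ReLU MLP, at any fixed accuracy strictly between $1/2$ and $1$. Width $\Theta(\sqrt T)$ handles all i.i.d.\ inputs. When the tokens are independent and each has its own bias of size at most $\varepsilon\le0.9$, we show that the optimal width is $\Theta(\sqrt T+(\varepsilon T)^{2/3})$. When a constant fraction of the tokens may be fixed arbitrarily and the rest are uniform, it is $T^{3/4}$ up to logarithmic factors. Sufficiently far below either threshold, every choice of weights is near chance on some distribution in the family. The first result rests on a network that draws random offsets from its own input. The second rests on a new polarization inequality for the cube. The results concern representation, so the lower bounds apply to every training method.
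\end{abstract}

\section{Introduction}

A pianist who has practised a passage until it runs by itself can play it much faster than she can read it. Yet a small change may stop her: a different key, or a few altered notes. With the score in front of her she would have coped. She can prepare for such changes too, but how much she must absorb depends on which changes she has to withstand.

Transformers face a similar problem. They can \textbf{internalize} a chain-of-thought (CoT), producing in one forward pass an answer that used to take many \citep{DCS24}. \citet{Tsi26} prove that a one-layer transformer internalizes parity exactly when its MLP is fixed to a parity activation. In their experiments, where the MLP is trained, they find that width helps internalization and that out-of-distribution (OOD) accuracy falls as CoT tokens are removed. They leave a theoretical account of this fall open.

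Their fixed activation uses a linear piece for each bit of the parity. On uniform inputs, about $\sqrt T$ pieces would do for $T$ bits. This leaves a wide range in between, and we ask:
\begin{center}
\emph{How far can the MLP be shrunk before an internalized model must fail under distribution shift?\\ Does the answer depend on the kind of shift?}
\end{center}

\paragraph{Our contribution.} We answer both questions for parity, in one-layer transformers with position-based attention and one hidden ReLU layer. Section~\ref{sec:def} defines the model. At any fixed accuracy in $(1/2,1)$, the optimal widths are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
One model must handle & Optimal MLP width & \\
\hline
all i.i.d.\ token distributions & $\Theta(\sqrt T)$ & Proposition~\ref{prop:iid}\\
independent tokens with biases at most $\varepsilon\le 0.9$ & $\Theta(\sqrt T+(\varepsilon T)^{2/3})$ & Theorem~\ref{thm:prod}\\
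up to $\beta T$ fixed tokens, the rest uniform ($0<\beta<1$ fixed) & $T^{3/4}$, up to logarithms & Theorem~\ref{thm:temp}\\
\hline
\end{tabular}
\end{center}
\begin{itemize}
\item We show that \emph{OOD failure can be forced by width alone}. For constant $\varepsilon>0$ and widths between $C\sqrt T$ and $cT^{2/3}$, some models are accurate in distribution, but all are near chance on some distribution in the second row.
\item We show that \emph{robustness is cheaper than exactness}. Being correct on every input takes nearly linear width when the weights are polynomially bounded integers. Our constructions have such weights and are polynomially narrower (Sections~\ref{sec:prod} and~\ref{sec:temp}).
\item We prove a \emph{polarization inequality for the cube} (Theorem~\ref{thm:pol}). It finds a point that is close to few of a given set of hyperplanes, and it drives the lower bound in the third row.
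\end{itemize}
The closest earlier lower bounds come from work on slicing the hypercube. There, \citet{Kle23} reached $T^{2/3}/\log^{4/3}T$ using biased product distributions, and \citet{SX25} reached about $T^{13/19}$ by also fixing coordinates. We remove the logarithm from the first exponent, raise the second to $3/4$, and show that neither can be raised for these families of distributions. Appendix~\ref{app:rel} explains why the recent nearly linear slicing bounds do not apply here.

\section{Robust Internalization}\label{sec:def}

\subsection{Definition of robust internalization}

The input is $x\in\{\pm1\}^T$ and the target is $\chi(x)=\prod_i x_i$, the final state of the counter semiautomaton $C_2$. We take the attention layer of \citet[Section 4]{Tsi26}, allow any number $H$ of heads, and replace the fixed activation by a ReLU MLP of \emph{width} $m$. At the answer position each head returns a weighted sum of the tokens, so the model computes
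\begin{equation}\label{eq:model}
f(x)=\sign\Big(c_0+\langle c,Ax\rangle+\sum_{j=1}^m u_j\ReLU\big(b_j+\langle v_j,Ax\rangle\big)\Big),\qquad A\in\R^{H\times T}.
\end{equation}
All weights are arbitrary reals, and $\sign(0)=-1$. Below, ``transformer'' means a function of this form. We write $\acc_\mu(f)=\Pr_{x\sim\mu}[f(x)=\chi(x)]$.

\begin{example}[Explicit CoT]
The prefix parities satisfy $z_t=|z_{t-1}+x_t|-1$. Hence two ReLU neurons, applied autoregressively, compute $\chi$ on every input. Everything we measure below is a cost of removing these tokens.
\end{example}

\begin{definition}[Robust internalization]
Let $\mathcal S$ be a family of input distributions and let $\delta\in(0,1/2)$. A transformer $f$ \textbf{$(\delta,\mathcal S)$-internalizes} parity if $\acc_\mu(f)\ge1-\delta$ for every $\mu\in\mathcal S$.
\end{definition}

A single distribution gives the distributional internalization of \citet{Tsi26}. The family of all distributions gives exact internalization.

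\begin{remark}[Softmax attention]
Softmax heads whose scores depend only on position are a special case of~\eqref{eq:model}. Conversely, each row of $A$ is a linear combination of a positive probability vector and the uniform one, so our constructions need just one extra head under softmax. The lower bounds also cover a single softmax head with content-dependent scores and a fixed query token. Its output is $N(x)/Z(x)$ with $N,Z$ affine on the cube and $Z>0$, and multiplying through by $Z$ gives the form~\eqref{eq:model}.
\end{remark}

\begin{remark}[Exact internalization]\label{rem:exact}
Width $O(T)$ computes $\chi$ exactly. For integer weights bounded by $\mathrm{poly}(T)$, width $\Omega(T/\log^2T)$ is necessary by the method of \citet{PS94}: approximate each neuron by a rational function of degree $O(\log^2T)$, clear denominators, and use that a polynomial with the sign of $\chi$ has degree at least $T$.
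\end{remark}

\subsection{Three families of shifts}

For $p\in[-1,1]^T$, let $\mu_p$ be the product distribution with $\E x_i=p_i$. We consider:
\begin{enumerate}
\item \emph{I.i.d.\ tokens}, $\mathcal I=\{\mu_p:p_1=\dots=p_T\}$.
\item \emph{Biased tokens}, $\mathcal P_\varepsilon=\{\mu_p:\|p\|_\infty\le\varepsilon\}$.
\item \emph{Templates}, $\mathcal T_\beta$, in which at most $\beta T$ tokens are fixed to arbitrary values and the rest are uniform. These are the bit-fixing sources of \citet{Cho85}.
\end{enumerate}
The OOD test that \citet{Tsi26} use for $C_2$ lies in both $\mathcal I$ and $\mathcal P_{0.6}$. The first family needs only the width that the uniform distribution needs, by an elementary argument.

\begin{proposition}\label{prop:iid}
For fixed $\delta\in(0,1/2)$, the least width that $(\delta,\mathcal I)$-internalizes parity is $\Theta(\sqrt T)$.
\end{proposition}

\section{Internalizing Parity under Biased Tokens}\label{sec:prod}

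\begin{theorem}\label{thm:prod}
Fix $\delta\in(0,1/2)$. There are $c,C,T_0>0$, depending only on $\delta$, such that the following holds for all $T\ge T_0$ and $\varepsilon\in[0,0.9]$, with $\Phi=\sqrt T+(\varepsilon T)^{2/3}$.
\begin{enumerate}
\item[(a)] Some transformer of width at most $C\Phi$ $(\delta,\mathcal P_\varepsilon)$-internalizes parity.
\item[(b)] Every transformer of width at most $c\Phi$ has accuracy at most $1/2+\delta$ on some $\mu\in\mathcal P_\varepsilon$.
\end{enumerate}
\end{theorem}

Thus biases up to $T^{-1/4}$ cost only a constant factor, although biases much larger than $T^{-1/2}$ can already make the distribution nearly disjoint from uniform. See Appendix~\ref{app:prod} for the proof.

\paragraph{The input as a source of randomness.} If $v$ has odd integer entries, the value of $\langle v,x\rangle$ determines $\chi(x)$. So three neurons answer correctly on a whole hyperplane $\langle v,x\rangle=b$. Take $J$ nearly orthogonal sign vectors. For every input, most of the $J$ sums have size $O(T/\sqrt J)$. If each $b$ were drawn at random from this range, one of the equations would probably hold once $J\gg T/\sqrt J$, that is, once $J\gg T^{2/3}$.

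The network is deterministic, so it has to draw the offsets from its input. We use the order of the tokens within reserved pairs. This order is random under every $\mu\in\mathcal P_{0.9}$, and it has no effect on the $J$ sums.

\paragraph{Finding a bad shift.} For the lower bound, we choose the bias at random so that every neuron has a direction along which it is monotone. A neuron's firing probability can rise by at most one along that direction, so it is rarely sensitive to individual tokens. The network is then linear on most small subcubes, and a linear classifier cannot predict parity.

\section{Internalizing Parity under Templates}\label{sec:temp}

A template can fix the reserved pairs, which disables the construction above. No other construction avoids this loss.

\begin{theorem}\label{thm:temp}
Fix $\beta\in(0,1)$ and $\delta\in(0,1/2)$. There are $C,T_0>0$, depending only on $\beta$ and $\delta$, such that the following holds for all $T\ge T_0$.
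\begin{enumerate}
\item[(a)] Some transformer of width at most $CT^{3/4}\sqrt{\log T}$ $(\delta,\mathcal T_\beta)$-internalizes parity.
\item[(b)] Every transformer of width at most $T^{3/4}/\log^5T$ has accuracy at most $1/2+\delta$ on some $\mu\in\mathcal T_\beta$.
\end{enumerate}
\end{theorem}

For (a), we split the input into about $\sqrt T$ blocks and choose random equations in the block sums. On a template, each equation covers mass $O(T^{-1/2})$. The covered mass is therefore concentrated enough for a union bound over all templates.

For (b), the cancellation available to a random bias is no longer enough. We need a point of the cube that is close to only about $m^2/T$ of the $m$ neuron hyperplanes. The following inequality supplies it.

\begin{theorem}[Polarization in the cube]\label{thm:pol}
Let $\ell_j(p)=b_j+\sum_{i=1}^Nw_{ji}p_i$, $j\in[m]$, be nonconstant affine functions. There is $p\in[-1,1]^N$ at which none of them vanishes and
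\[
\sum_{i=1}^N\Big(\sum_{j=1}^m\frac{w_{ji}^2}{\ell_j(p)^2}\Big)^{1/2}\le Cm\log^4(2m),
\]
where $C$ is a universal constant.
\end{theorem}

The functions $\ell_j(p)=p_j$ show that the bound is sharp up to the logarithm. By Minkowski's inequality, the theorem gives $\sum_j\|w_j\|_1^2/\ell_j(p)^2\le C^2m^2\log^8(2m)$. Up to logarithms, this is an $\ell_\infty$ counterpart of the Euclidean strong polarization inequality of \citet{MO26}.

We sample $p$ with density proportional to $\prod_j\ell_j(p)^2$ times a confining weight. Many nearby zeros would force this density to oscillate, and the total degree $m$ limits how much it can oscillate across all coordinates together. The proofs are in Appendices~\ref{app:pol} and~\ref{app:temp}.

\section{Discussion}

Read in terms of the horizon, a width-$m$ MLP can internalize about $m^2$ steps of parity for i.i.d.\ tokens, $m^{3/2}$ steps for tokens of constant bias, and $m^{4/3}$ steps for templates. The models that achieve these rates are still wrong on some inputs (Remark~\ref{rem:exact}). So passing every test in one of these families does not certify exact internalization.

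We have not analyzed training, and we do not claim that a curriculum finds our constructions. Proposition~\ref{prop:iid} also shows that, in this model, lack of width cannot explain a failure on an i.i.d.\ test such as that of \citet{Tsi26}, beyond a constant factor. Position-dependent biases and templates probe limits that such a test misses. Our lower bounds do not cover several content-dependent heads, normalization layers, smooth activations or greater depth. We leave these open, along with the logarithmic gap in Theorem~\ref{thm:temp}.

\appendix

\section{Related Work}\label{app:rel}

\paragraph{Internalization and parity.} \citet{Liu23} construct shallow shortcuts to automata and observe that learned shortcuts are brittle. \citet{Hua26} prove that a curriculum internalizes parity in a deeper transformer. \citet{RST26} count the heads needed for parity in one attention layer, and \citet{Li26} bound the size of sigmoid networks for it. These works do not determine the width needed over a family of shifts.

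\paragraph{Slicing the hypercube.} \citet{ON71} showed that slicing all edges of the cube takes $\Omega(\sqrt T)$ hyperplanes. \citet{YY21}, \citet{Kle23} and \citet{SX25} improved this by sampling an edge from a biased distribution, possibly after fixing coordinates. The random bias in Theorem~\ref{thm:prod}(b) is Klein's idea, and Lemma~\ref{lem:dec} is the decomposition of Yehuda and Yehudayoff.

\citet{Xie26} proved a slicing bound of $T^{1-o(1)}$, and a bound of $\Omega(T/\log T)$ by Wang and Zhang is reported in \citet{Rand26}. A slicing bound needs only one unsliced edge, whereas we need failure on constant mass under a distribution of linear entropy. Our upper bounds show that this stronger conclusion is false at nearly linear width. Xie also rounds with Banaszczyk's theorem, as we do in Appendix~\ref{app:temp}.

\paragraph{Other tools.} Covering the cube by hyperplanes with $\pm1$ normals goes back to \citet{ABCO88}. Rows of a Sylvester matrix also serve as parity-preserving phases in \citet{Depth27}. Extracting coins from unequal pairs is due to \citet{vN51}. The plank theorem of \citet{Bal91} controls the largest term $\|w_j\|_1/|\ell_j(p)|$, while Theorem~\ref{thm:pol} controls the sum of their squares. The Euclidean inequality of \citet{MO26} suggested the exponent $3/4$; their proof uses the Euler--Jacobi theorem and ours does not. Lemma~\ref{lem:freud} is a crude form of classical estimates for exponential weights \citep{LL01}.

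\section{Auxiliary lemmata}

Logarithms are natural. An \emph{odd equation} is an equation $\langle v,x\rangle=b$ in which $b$ is an integer and every $v_i$ is an odd integer.

\begin{lemma}[From equations to transformers]\label{lem:eq}
For any $M$ odd equations, some transformer of width at most $3M$ is correct on every input that satisfies at least one of them.
\end{lemma}
\begin{proof}
We have $\langle v,x\rangle\equiv\sum_iv_i-2\#\{i:x_i=-1\}\pmod4$, so $\chi$ is constant on the solutions of each equation. For integers $z$,
\[
\mathbf 1\{z=0\}=\ReLU(z+1)-2\ReLU(z)+\ReLU(z-1).
\]
Use one head for each vector $v$. Add up the indicators of the solvable equations, each multiplied by its value of $\chi$.
\end{proof}

For a transformer~\eqref{eq:model}, write $w_j=A^\top v_j$, $\ell_j(x)=b_j+\langle w_j,x\rangle$ and $\phi_j=\mathbf 1\{\ell_j>0\}$. Under $\mu_p$, let $\Inf_i(\phi)$ be the probability that flipping $x_i$ changes $\phi$.

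\begin{lemma}[Influence of a halfspace]\label{lem:inf}
Let $\phi=\mathbf 1\{b+\langle w,x\rangle>0\}$. Then $\partial_{p_i}\E_{\mu_p}\phi=\frac12\sign(w_i)\Inf_i(\phi)$. If $|p_i|\le1/2$ for all $i\in I$, then
\[
\sum_{i\in I}\Inf_i(\phi)\le3\sqrt{|I|\Var\phi}\le2\sqrt{|I|}.
\]
\end{lemma}
\begin{proof}
Since $\phi$ is monotone in $x_i$, we have $\E[\phi\mid x_i=1]-\E[\phi\mid x_i=-1]=\sign(w_i)\Inf_i(\phi)$. This gives the first claim, which is the Margulis--Russo formula. For $i\in I$ it also gives $\Var\E[\phi\mid x_i]\ge\frac3{16}\Inf_i(\phi)^2$. These variances sum to at most $\Var\phi\le1/4$ by orthogonality. Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Insensitive neurons imply chance accuracy]\label{lem:chance}
Suppose $|p_i|\le1/2$ for all $i\in I$, and let $\tau=|I|^{-1}\sum_{i\in I}\sum_j\Inf_i(\phi_j)$. For every positive integer $r$ with $r^4\le|I|$,
\[
\acc_{\mu_p}(f)\le\tfrac12+\tfrac3r+r^4\tau.
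\]
\end{lemma}
\begin{proof}
Choose $K\subseteq I$ of size $r^4$ with $\sum_{i\in K}\sum_j\Inf_i(\phi_j)\le r^4\tau$. Draw $x\sim\mu_p$ and resample its coordinates in $K$ to get $x'$. Doing so one coordinate at a time shows that the activation patterns $(\phi_j)_j$ at $x$ and $x'$ differ with probability at most $r^4\tau$.

Let $g$ be the linear classifier obtained by replacing each ReLU with the identity or with zero, according to its state at $x'$. When the patterns agree, $f(x)=g(x)$. Condition on $x'$. Then $x_K$ keeps its product law and $g$ is a fixed halfspace in $x_K$.

By Lemma~\ref{lem:inf}, the influences of $g$ over $K$ sum to at most $2r^2$. So some $r$ coordinates of $K$ have total influence at most $2/r$. Resample these in $x$ to get $x''$. Then $g(x)\ne g(x'')$ with probability at most $2/r$. Given $x''$, the label $\chi(x)$ is a fixed sign times a product of $r$ independent bits, so its mean has size at most $2^{-r}$. It therefore equals $g(x'')$ with probability at most $\frac12+\frac1r$.
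\end{proof}

\section{Biased tokens: proof of Theorem~\ref{thm:prod}}\label{app:prod}

\begin{proof}[Proof of Theorem~\ref{thm:prod}(a)]
Throughout, $T$ is large in terms of $\delta$.

\emph{The sums.} Let $J$ be a power of two with $\Phi/2<J\le\Phi$, so that $\sqrt T/2<J\le2T^{2/3}$. Split $[T]$ into $J$ blocks of sizes $\lfloor T/J\rfloor$ or $\lceil T/J\rceil$, and let $y_b$ be the sum of the tokens in block $b$. Let $\mathsf H$ be a Hadamard matrix of order $J$ and put $S_j=\sum_b\mathsf H_{jb}y_b$. Then $\sum_jS_j^2=J\sum_by_b^2$. For every $\mu\in\mathcal P_\varepsilon$,
\[
\E\sum_by_b^2\le T+2\varepsilon^2T^2/J\le4\Phi^2.
\]
Set $D=7\Phi/\sqrt\delta$. With probability at least $1-\delta/3$ we have $\sum_by_b^2\le12\Phi^2/\delta$, and then at most $J/4$ indices have $|S_j|>D$.

\emph{The offsets.} Let $P=2^\Lambda$ be the largest power of two that is at most $J/(4\log(3/\delta))$. Let $K$ be a large universal integer. In each block and for each level $s\in[\Lambda]$, reserve $Ks$ pairs of positions, with all pairs disjoint. There is room, since this takes $O(\log^2T)$ positions and each block has $\Omega(T^{1/3})$. Define
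\[
X_j=\sum_{s=1}^\Lambda\ \sum_{\substack{(i,i')\text{ a level-}s\\ \text{pair in block }j}}P2^{-s}\,\frac{1+x_i}2\in[0,2KP],\qquad Z_j=S_j+4X_j.
\]
Each $Z_j$ is affine in $x$, with odd coefficients and an integer constant term. We apply Lemma~\ref{lem:eq} to the equations
\[
Z_j=z,\qquad j\in[J],\quad z\in\mathbb Z\cap[-D,D+8KP],\quad P\text{ divides }\lfloor z/4\rfloor.
\]
There are $O(J(D/P+K))=O_\delta(\Phi)$ of them. It remains to show that one holds with probability at least $1-\delta$.

\emph{Conditioning.} Condition on all unreserved tokens and on $x_i+x_{i'}$ for every reserved pair. This determines every $S_j$. Call a pair \emph{live} if $x_i\ne x_{i'}$. Each token takes each value with probability at least $1/20$. So each pair is live with probability at least $1/20$. After conditioning, the live pairs have independent orders, and each order has probability at least $1/400$.

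Call a block \emph{armed} if it has at least $Ks/40$ live pairs at every level $s$. By Chernoff's bound, a block is unarmed with probability at most $\sum_se^{-Ks/160}\le1/10$. Blocks are independent, so with probability at least $1-\delta/3$ at most $J/4$ are unarmed. Hence, with probability at least $1-2\delta/3$, at least $J/2$ indices $j$ are \emph{good}, meaning that block $j$ is armed and $|S_j|\le D$.

\emph{Offsets of armed blocks are nearly uniform.} Let $r$ be an integer with $1\le|r|\le P/2$, and choose $s\in[\Lambda]$ with $2^{s-2}<|r|\le2^{s-1}$. A live pair at level $s$, whose orders have probabilities $q$ and $1-q$, contributes to $|\E e^{2\pi\mathrm i rX_j/P}|^2$ the factor
\[
1-4q(1-q)\sin^2(\pi r2^{-s})\le1-\tfrac1{400}.
\]
For an armed block and large $K$, it follows that $|\E e^{2\pi\mathrm i rX_j/P}|\le(1-\frac1{400})^{Ks/80}\le8^{-s}$. At most $2^s$ values of $r$ correspond to each $s$, so the nontrivial Fourier coefficients have total size at most $1/3$. By Fourier inversion, $X_j$ takes every residue modulo $P$ with probability at least $1/(2P)$.

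Now $\lfloor Z_j/4\rfloor=\lfloor S_j/4\rfloor+X_j$. So each good index satisfies one of its equations with conditional probability at least $1/(2P)$, independently of the others. All of them fail with probability at most $e^{-J/(4P)}\le\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prod}(b)]
Fix $r=\lceil6/\delta\rceil$. By Lemma~\ref{lem:chance}, it suffices to find $p$ and $I$ with $\|p\|_\infty\le\varepsilon/2$, $|I|\ge T/2$ and $\tau\le\delta/(2r^4)$. If $m\le2c\sqrt T$, take $p=0$ and $I=[T]$. Lemma~\ref{lem:inf} gives $\tau\le4c$, which suffices for small $c$.

Otherwise $1\le m\le2c(\varepsilon T)^{2/3}$. Let $g_1,\dots,g_m$ be independent standard Gaussians and set
\[
G_i=\frac1{\sqrt m}\sum_jg_j\sign(w_{ji}),\qquad p_i=\frac\varepsilon\pi\arctan G_i.
\]
Each $G_i$ is a standard Gaussian. Let $F_j(g)=\E_{\mu_p}\phi_j\in[0,1]$. By Lemma~\ref{lem:inf},
\[
\frac{\partial F_j}{\partial g_j}=\frac{\varepsilon}{2\pi\sqrt m}\sum_i\frac{\Inf_i(\phi_j)}{1+G_i^2}.
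\]
Gaussian integration by parts gives $\E\,\partial F_j/\partial g_j=\E[g_jF_j]\le1/2$. Summing over $j$ and using Markov's inequality, with probability at least $2/3$,
\[
\sum_i\sum_j\frac{\Inf_i(\phi_j)}{1+G_i^2}\le\frac{3\pi m^{3/2}}\varepsilon.
\]
With probability at least $1/2$, the set $I=\{i:|G_i|\le2\}$ has size at least $T/2$. On an outcome where both hold, $\tau\le100m^{3/2}/(\varepsilon T)\le100(2c)^{3/2}$. Again this suffices for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Let $v=(1,-1,1,\dots)$. Under every $\mu\in\mathcal I$ we have $|\E\langle v,x\rangle|\le1$. By Hoeffding's inequality, $|\langle v,x\rangle|\le1+\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta$. Apply Lemma~\ref{lem:eq}. The lower bound is Theorem~\ref{thm:prod}(b) with $\varepsilon=0$ and an accuracy parameter below $1/2-\delta$.
\end{proof}

\section{Polarization in the cube: proof of Theorem~\ref{thm:pol}}\label{app:pol}

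\subsection{One-dimensional estimates}

Let $a\ge2$ be an even integer and let $\omega(t)=e^{-t^a}$. Choose polynomials $\pi_l$ of degree $l$ so that the functions $h_l=\pi_l\omega$, $l\ge0$, are orthonormal in $L^2(\R)$. For a finite sum $F=\sum_lc_lh_l$, put
\[
\mathcal E(F)=\sum_l(l+1)c_l^2.
\]

\begin{lemma}[Moments and derivatives]\label{lem:freud}
We have $\int t^aF^2\le3\,\mathcal E(F)$ and $\int(F')^2\le16a^4\sum_l(l+1)^2c_l^2$.
\end{lemma}
\begin{proof}
Since $t\pi_l'-l\pi_l$ has degree less than $l$,
\[
0=\int(th_l^2)'=1+2l-2a\int t^ah_l^2.
\]
The matrix $\langle t^ah_l,h_k\rangle$ is thus positive semidefinite with diagonal $(2l+1)/(2a)$. It vanishes when $|l-k|>a$. So it is at most $2a+1$ times its diagonal part, which gives the first claim.

Next, $h_l'=(\pi_l'-at^{a-1}\pi_l)\omega$ lies in the span of $h_0,\dots,h_{l+a-1}$. The matrix $d_{lk}=\langle h_l',h_k\rangle$ is antisymmetric, so it vanishes unless $0<|l-k|<a$. For $k>l$, Cauchy--Schwarz and $|t|^{a-1}\le1+t^a$ give
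\[
|d_{lk}|=a\,|\langle t^{a-1}h_l,h_k\rangle|\le a+k+\tfrac12.
\]
Hence $|d_{lk}|\le2a(l+1)$ for all $l,k$. Each row and column has fewer than $2a$ nonzero entries, so
\[
\int(F')^2=\sum_k\Big(\sum_lc_ld_{lk}\Big)^2\le2a\sum_lc_l^2\sum_kd_{lk}^2\le16a^4\sum_l(l+1)^2c_l^2.\qedhere
\]
\end{proof}

\begin{lemma}[Nearby zeros require high degree]\label{lem:weak}
Let $F/\omega$ be a nonzero polynomial whose roots $z_1,z_2,\dots$, listed with multiplicity, are all real. Let $Q(t)=\sum_k(t-z_k)^{-2}$. There is a universal constant $C_1\ge1$ such that, for all $\lambda>0$,
\[
\int_{\{\sqrt Q\ge\lambda\}}F^2\le\frac{C_1a^2}\lambda\,\mathcal E(F).
\]
\end{lemma}
\begin{proof}
Take $t$ with $\lambda\le\sqrt{Q(t)}<\infty$. Let $V$ be the open interval centered at $t$ of length $\rho=Q(t)^{-1/2}\le1/\lambda$. Every root is at distance at least $\rho$ from $t$. So $V$ contains no root, and on $V$
\[
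-(\log|F|)''\ge Q\ge\frac4{9\rho^2}.
\]
We first show that, for a universal $C_0$ and every real $\kappa$,
\begin{equation}\label{eq:osc}
\int_VF^2\le C_0\int_V(F-\kappa)^2.
\end{equation}
We may assume $F>0$ on $V$. For $s$ in the middle third of $V$, the vector $\xi=(F(s-\rho/3),F(s),F(s+\rho/3))$ lies in the closed cone
\[
\{\xi\in\R_{\ge0}^3:\ \xi_1\xi_3\le e^{-4/81}\xi_2^2\}.
\]
This cone meets the line spanned by $(1,1,1)$ only at the origin. By compactness, $\|\xi\|^2\le C_0\|\xi-\kappa(1,1,1)\|^2$ throughout the cone. Integrating over $s$ gives~\eqref{eq:osc}.

Put $L=\lambda/a^2$. Write $F=F_0+F_1$, where $F_0$ contains the terms $c_lh_l$ with $l+1\le L$. Then $\int F_1^2\le\mathcal E(F)/L$, and Lemma~\ref{lem:freud} gives $\int(F_0')^2\le16a^4L\,\mathcal E(F)$. Take $\kappa$ in~\eqref{eq:osc} to be the mean of $F_0$ on $V$. By Poincar\'e's inequality,
\[
\int_VF^2\le2C_0\int_VF_1^2+\frac{2C_0}{\lambda^2}\int_V(F_0')^2.
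\]
Any compact subset of $\{\lambda\le\sqrt Q<\infty\}$ is covered by finitely many such intervals, and a minimal subcover contains each point at most twice. The integral of $F^2$ over that subset is therefore at most
\[
4C_0\Big(\frac1L+\frac{16a^4L}{\lambda^2}\Big)\mathcal E(F)=\frac{68C_0a^2}\lambda\,\mathcal E(F).\qedhere
\]
\end{proof}

\subsection{Main result}

We use the following theorem of \citet{Tal90}. For any $\mathbf w_1,\dots,\mathbf w_N\in\R^m$, there are $N'=O(m\log(2m))$ vectors $\mathbf w_i'\in\R^m$ such that
\begin{equation}\label{eq:tal}
\tfrac12\sum_{i\le N}|\langle u,\mathbf w_i\rangle|\le\sum_{i\le N'}|\langle u,\mathbf w_i'\rangle|\le\sum_{i\le N}|\langle u,\mathbf w_i\rangle|\qquad\text{for all }u\in\R^m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pol}]
Write $Q_i(p)=\sum_jw_{ji}^2/\ell_j(p)^2$ and $M=m+N$.

\emph{A bound that depends on $N$.} Let $a$ be the least even integer with $2^a\ge12M$. Let $\Psi(p)$ be the multiple of $\prod_j\ell_j(p)\prod_i\omega(p_i)$ with $\int\Psi^2=1$, and draw $p\in\R^N$ with density $\Psi^2$. Almost surely no $\ell_j(p)$ vanishes.

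Since $\prod_j\ell_j$ has total degree $m$, the expansion of $\Psi$ in the products $\prod_ih_{l_i}(p_i)$ involves only indices with $\sum_il_i\le m$. Let $\Psi_i$ denote $\Psi$ as a function of $p_i$, with the other coordinates $p_{-i}$ fixed. By Parseval's identity,
\[
\sum_i\int\mathcal E(\Psi_i)\,dp_{-i}\le M.
\]
For almost every $p_{-i}$, the function $\Psi_i/\omega$ is a nonzero polynomial with real roots, and its function $Q$ is exactly $Q_i$. Put $B=C_1a^2M$. Lemmas~\ref{lem:freud} and~\ref{lem:weak} give
\[
\E\sum_ip_i^a\le3M,\qquad\sum_i\Pr\big[\sqrt{Q_i}\ge\lambda\big]\le B/\lambda\quad(\lambda>0).
\]
Integrating the second bound gives $\E\sum_i\min(\sqrt{Q_i},4B)\le N+B\log(4B)$. So each of the following statements fails with probability at most $1/4$:
\[
\sum_ip_i^a\le12M,\qquad\max_i\sqrt{Q_i}<4B,\qquad\sum_i\min(\sqrt{Q_i},4B)\le4N+4B\log(4B).
\]
When all three hold, $\|p\|_\infty\le2$ and $\sum_i\sqrt{Q_i}=O(M\log^3M)$. Applying this to the functions $\ell_j(p/2)$ gives a point of $[-1,1]^N$ with the same bound, up to a factor of two.

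\emph{Removing the dependence on $N$.} Apply~\eqref{eq:tal} to the columns $\mathbf w_i=(w_{ji})_{j\in[m]}$. The affine functions with columns $\mathbf w_i'$ and constants $b_j$ are still nonconstant. The first step gives a point $p'\in[-1,1]^{N'}$ for them.

The sums in~\eqref{eq:tal} are the support functions of the sets $\sum_i[-1,1]\mathbf w_i$ and $\sum_i[-1,1]\mathbf w_i'$. The second set is therefore contained in the first. So some $p\in[-1,1]^N$ satisfies $\sum_ip_i\mathbf w_i=\sum_ip_i'\mathbf w_i'$, and the two systems take the same values at $p$ and $p'$.

Let $\mathsf D=\mathrm{diag}(1/\ell_j(p))$. Set $u=\mathsf Dg$ in~\eqref{eq:tal} and average over a standard Gaussian $g\in\R^m$. This yields
\[
\sum_i\sqrt{Q_i(p)}=\sum_i\|\mathsf D\mathbf w_i\|_2\le2\sum_i\|\mathsf D\mathbf w_i'\|_2=O(m\log^4(2m)).\qedhere
\]
\end{proof}

\section{Templates: proof of Theorem~\ref{thm:temp}}\label{app:temp}

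Throughout, $T$ is large in terms of $\beta$ and $\delta$.

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:temp}(a)]
Put
\[
\theta=((1-\beta)T)^{-1/2},\qquad B=\Big\lfloor\frac1{\theta\log(T+1)}\Big\rfloor,\qquad D=\Big\lceil\frac{2T}{\sqrt B}\Big\rceil=O_\beta\big(T^{3/4}\sqrt{\log T}\big).
\]
Split $[T]$ into $B$ blocks of size at most $2T/B$, with block sums $y_k$. A \emph{random equation} is $\sum_k\xi_ky_k=b$, where the $\xi_k$ are independent uniform signs and $b$ is an independent uniform integer in $[-D,D]$. It is an odd equation, and it has two further properties.

First, every fixed input satisfies it with probability at least $1/(6D)$. Indeed, $\E(\sum_k\xi_ky_k)^2\le2T^2/B$, so the sum lies in $[-D,D]$ with probability at least $1/2$. Second, its solution set has mass at most $\theta$ under every template. This is because a sum of $n$ uniform signs takes each value with probability at most $n^{-1/2}$.

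Draw $M=\lceil48D/\delta\rceil$ independent equations. Fix a template, and let $U_t$ be the mass of the inputs that satisfy none of the first $t$. The decrement $\Delta_t=U_{t-1}-U_t$ lies in $[0,\theta]$ and has conditional mean at least $U_{t-1}/(6D)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the variables $Y_t=\mathbf 1\{U_t>\delta\}e^{U_t/\theta}$ satisfy
\[
\E Y_t\le e^{-\delta/(12D\theta)}\,\E Y_{t-1}.
\]
As $Y_0=e^{1/\theta}$, we get $\Pr[U_M>\delta]\le\E Y_M\le e^{-3/\theta}$.

The mass $U_M$ depends on the template only through the numbers of tokens fixed to $+1$ and to $-1$ in each block. There are at most $(T+1)^{2B}\le e^{2/\theta}$ possibilities. So some choice of equations has $U_M\le\delta$ for all templates at once. Apply Lemma~\ref{lem:eq}.
\end{proof}

\subsection{Lower bound}

We use two published results.
\begin{itemize}
\item \emph{Many scales} (\citealp{YY21}, in the form of \citealp[Lemma 3.3]{SX25}). Let $s\ge100$ and $\Delta>0$. Suppose $v$ has disjoint sets of coordinates $I_1,\dots,I_s$ with $\|v_{I_r}\|_2\ge100\|v_{I_{r+1}}\|_2$ for $r<s$ and $\|v_{I_s}\|_2\ge10\Delta$. Then for uniform signs $x$ and every $b$, we have $\Pr[|b+\langle v,x\rangle|\le\Delta]\le e^{-s/100}$.
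\item \emph{Rounding} (\citealp{Ban98}, combined with \citealp{LSV86}). Suppose the columns of $W\in\R^{m\times N}$ have Euclidean norm at most $\sqrt\gamma$. For every $p\in[-1,1]^N$ there is $x\in\{\pm1\}^N$ with $\|W(x-p)\|_\infty=O(\sqrt{\gamma\log(2m)})$.
\end{itemize}

\begin{lemma}[Removing heavy positions]\label{lem:dec}
Let $1\le m\le T$. One can fix at most $\beta T/4$ tokens and choose $\mathcal A\subseteq[m]$ so that, on the resulting subcube:
\begin{enumerate}
\item[(i)] $\phi_j$ is constant for every $j\notin\mathcal A$;
\item[(ii)] after positive rescaling, each $w_j$ with $j\in\mathcal A$ has unit norm on the free positions, and every free position $i$ satisfies $\sum_{j\in\mathcal A}w_{ji}^2\le\gamma$, where $\gamma=O_\beta(m\log T/T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=\lceil200\log T\rceil$ and $R=2s$. Each nonzero row starts as active, with reference value $\rho_j=\|w_j\|_2$. As long as some free position $i$ has
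\[
\sum_{j\text{ active}}\frac{w_{ji}^2}{\rho_j^2}>\frac{4mR}{\beta T},
\]
mark it as fixed. After each step, an active row whose norm on the free positions has fallen below $\rho_j/200$ ends an \emph{epoch}, and $\rho_j$ is reset to that norm. A row retires when this norm is zero or when it has ended $R$ epochs.

During one epoch, a row contributes at most $1$ in total to the displayed sums for the positions fixed. So at most $\beta T/4$ positions are fixed. Let $\mathcal A$ be the set of rows still active at the end. Their free norms are at least $\rho_j/200$, which gives (ii) with $\gamma=200^2\cdot4mR/(\beta T)$.

Give the fixed positions uniform random signs. A row with free norm zero gives a constant gate. Any other retired row has positive reference values $\rho^{(0)},\dots,\rho^{(R)}$, each less than $1/200$ of the previous one. The positions fixed in its $r$th epoch carry norm between $\rho^{(r-1)}/2$ and $\rho^{(r-1)}$. Its first $s$ epochs therefore satisfy the many-scales hypothesis with $\Delta=\sqrt T\rho^{(R)}$.

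With probability at least $1-T^{-2}$, the bias and the fixed positions together contribute more than $\Delta$ in absolute value to $\ell_j$. The free positions contribute at most $\Delta$, so $\phi_j$ is then constant. A union bound gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}(b)]
Write $L=\log T$, and let $\lesssim$ hide constants that depend only on $\beta$. We may assume $1\le m\le T^{3/4}/L^5$. Apply Lemma~\ref{lem:dec}. From now on, $i$ ranges over the free positions, $j$ ranges over $\mathcal A$, and $\ell_j$ is the restricted and rescaled affine function.

\emph{Choosing the biases.} By Theorem~\ref{thm:pol}, rescaled to a smaller cube, there is $p$ with $\|p\|_\infty\le\beta/4$ such that $Q_i=\sum_jw_{ji}^2/\ell_j(p)^2$ satisfies
\[
\sum_i\sqrt{Q_i}\lesssim mL^4.
\]
(If $\mathcal A$ is empty, take $p=0$.) Let $F$ consist of the $\lfloor\beta T/4\rfloor$ free positions with the largest $Q_i$, and let $I$ consist of the others. Then $|I|\ge T/2$, and $\sqrt{Q_i}\lesssim mL^4/T$ for $i\in I$. Consequently
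\begin{equation}\label{eq:light}
\sum_j\frac{\|w_{j,I}\|_2^2}{\ell_j(p)^2}=\sum_{i\in I}Q_i\lesssim\frac{m^2L^8}T.
\end{equation}
Round $p_F$ to signs so that every $\ell_j$ changes by at most $t$, where $t=O(\sqrt{\gamma L})$. Let $\mu$ be the product distribution that keeps the tokens fixed by Lemma~\ref{lem:dec}, uses these signs on $F$, and has means $p_i$ on $I$.

\emph{Few neurons remain sensitive.} Define
\[
\mathcal B_1=\{j:|\ell_j(p)|\le2t\},\qquad\mathcal B_2=\{j:|\ell_j(p)|\le8\sqrt L\,\|w_{j,I}\|_2\}.
\]
By~\eqref{eq:light}, $|\mathcal B_2|\lesssim m^2L^9/T$. To bound $\mathcal B_1$, put $c_i=(\sum_{j\in\mathcal B_1}w_{ji}^2)^{1/2}$. We have both $c_i\le\sqrt\gamma$ and $c_i\le2t\sqrt{Q_i}$. Since the rows have unit norm,
\[
|\mathcal B_1|=\sum_ic_i^2\le2t\sqrt\gamma\sum_i\sqrt{Q_i}\lesssim\frac{m^2L^{11/2}}T.
\]
Thus $|\mathcal B_1\cup\mathcal B_2|\lesssim\sqrt T/L$.

For every other $j$, we have $|\E_\mu\ell_j|\ge|\ell_j(p)|/2>4\sqrt L\,\|w_{j,I}\|_2$. Hoeffding's inequality then gives $\Var_\mu\phi_j\le T^{-8}$. Gates outside $\mathcal A$ have no influence on $I$. By Lemma~\ref{lem:inf}, the average influence on $I$ satisfies
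\[
\tau\le\frac{2|\mathcal B_1\cup\mathcal B_2|+3mT^{-4}}{\sqrt{|I|}}\lesssim\frac1L.
\]
Lemma~\ref{lem:chance} with $r=\lceil12/\delta\rceil$ now gives $\acc_\mu(f)\le1/2+\delta/2$ for large $T$.

\emph{Passing to a template.} We can sample from $\mu$ as follows. Independently for each $i\in I$, fix $x_i=\sign(p_i)$ with probability $|p_i|\le\beta/4$, and otherwise leave $x_i$ uniform. With probability $1-o(1)$, this fixes at most $\beta T/2$ further tokens, and hence at most $\beta T$ in total. So $\mu$ is a mixture that puts weight $1-o(1)$ on members of $\mathcal T_\beta$. On one of them, the accuracy of $f$ is at most $1/2+\delta$.
\end{proof}

\end{document}
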